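# A SHORT PROOF OF THE CONVERGENCE OF ENTROPIC APPROXIMATION FOR STOCHASTIC PROGRAMS WITH SECOND ORDER DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order dominance constraint is a semi-infinite system of inequalities, which can be relaxed to a single entropic inequality. The main stability theorem of Liu, Sun and Xu says that, for a concave outcome function and a compact index set, accumulation points of KKT pairs of the relaxations are KKT pairs of the original program. We prove it directly from Fatou's lemma and the subgradient inequality, and remove its conditions on the active indices. Like the original proof, ours uses outer semicontinuity of the normal cone to the decision set. This holds for convex sets, and an example shows that it cannot be omitted. We also give short proofs of convergence for the sample average approximation. These cover optimal solutions when the decision set is convex and contains a strictly feasible point, and KKT pairs when the normal cone is outer semicontinuous and the objective integrand is Clarke regular.

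*2020 Mathematics Subject Classification.* 90C15, 90C31.

*Key words and phrases.* Stochastic dominance, entropic approximation, KKT pairs, sample average approximation.

## 1. Introduction

Dentcheva and Ruszczyński [4] proposed controlling risk by requiring the outcome of a decision to dominate a benchmark. An integrable random variable $Z_1$ dominates another one $Z_2$ in the second order when $\mathbb E[(t-Z_1)_+]\le \mathbb E[(t-Z_2)_+]$ for all real $t$. For an outcome $G(x,\xi)$, a benchmark $Y(\xi)$ and a compact set $T$ of thresholds, this leads to the program

$$
\min_{x\in X}\ F(x):=\mathbb E[f(x,\xi)]\qquad\text{s.t.}\qquad \theta(x):=\max_{t\in T}h(x,t)\le 0, \tag{1}
$$

where

$$
h(x,t):=\mathbb E[H(x,t,\xi)],\qquad H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+ .
$$

Given $\gamma>0$ and a probability measure $P_0$ on $T$, the entropic approximation of (1) is

$$
\min_{x\in X}\ F(x)\qquad\text{s.t.}\qquad e_\gamma(x):=\frac1\gamma\log\int_T e^{\gamma h(x,t)}P_0(dt)\le 0. \tag{2}
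$$

Liu, Sun and Xu [8] studied this scheme with $P_0$ the law of the benchmark. Their main stability result, [8, Theorem 3.3], is that KKT pairs of (2) can accumulate only at KKT pairs of (1) as $\gamma\to\infty$. The purpose of this paper is to simplify its proof.

The proof in [8] first shows that $\partial e_\gamma$ approaches $\partial\theta$. It writes both as set-valued integrals, uses concentration of the exponential weights from Lin, Xu and Ye [7], and treats two cases. Either the set of maximizers of $h(x,\cdot)$ is finite, or it has positive probability and a uniform semicontinuity condition holds. Later work on entropic smoothing also reaches stationary points through consistency of gradients. Alcantara and Takeda [1] rely on Danskin-type theorems, and Le [6] on Gibbs measures and the envelope formula.

For convex functions, the shortest route we know through standard results has two steps. One proves the Laplace limit $e_\gamma\to\theta$, and then applies a convergence theorem for subdifferentials such as [10, Theorem 24.5] or Attouch's theorem. See Burke and Hoheisel [2] for the epi-convergence approach to smoothing.

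Our proof bypasses both the limit $e_\gamma\to\theta$ and the consistency of subdifferentials. By complementarity, a KKT pair $(x,\rho)$ of (2) supplies an affine function that vanishes at $x$ and lies below $\rho e_\gamma$. Since $e_\gamma\le\theta$, it already lies below $\rho\theta$, and this property survives limits. All that remains is feasibility of the limit point, which follows from Fatou's lemma. No formula for a subdifferential, concentration estimate or case distinction is needed.

The ingredients are classical. Taking limits in a subgradient inequality is the elementary step in the convergence theorems just mentioned, and our Lemma 3.1 is the lower bound in Laplace's principle, which the main theorem needs only at level zero. The saving comes from applying them to the KKT system as a whole.

One hypothesis needs comment. Outer semicontinuity of the normal cone to $X$ is invoked in the proof of [8, Theorem 3.3], but is not listed in its statement. We list it, because Example 1 shows that the statement is false without it. Otherwise our hypotheses for that theorem are weaker than those of [8].

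Section 2 sets up the problem. Section 3 contains the stability analysis, in which **Lemma 3.1, Proposition 2 and Theorem 3.3 make up the proof of the main theorem**. Theorem 3.2 and Section 4 treat the other convergence results of [8], with the convexity and regularity assumptions we use stated explicitly. Section 5 gives two counterexamples.

We write $a_+=\max\{a,0\}$ and $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, and denote the Hausdorff distance by $\mathbb H$. For a locally Lipschitz function $\psi$, Clarke's directional derivative and subdifferential are

$$
\psi^\circ(x;d)=\limsup_{y\to x,\ s\downarrow0}\frac{\psi(y+sd)-\psi(y)}{s},\qquad
\partial\psi(x)=\{u: u^Td\le\psi^\circ(x;d)\ \ \forall d\}.
$$

The mapping $\partial\psi$ has closed graph and nonempty values bounded by the local Lipschitz modulus. For convex $\psi$ it is the usual subdifferential [3, Propositions 2.1.2, 2.1.5 and 2.2.7]. The function $\psi$ is *regular* at $x$ if its one-sided directional derivatives there exist and equal $\psi^\circ(x;\cdot)$.

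The Clarke normal cone $\mathcal N_X(x)$ is the polar of the tangent cone $\liminf_{X\ni x'\to x,\ \tau\downarrow0}(X-x')/\tau$. It is *outer semicontinuous* at $x$ if $x^k\to x$, $z^k\in\mathcal N_X(x^k)$ and $z^k\to z$ imply $z\in\mathcal N_X(x)$. This holds for convex $X$, where $\mathcal N_X(x)=\{z:z^T(y-x)\le0\ \forall y\in X\}$.

## 2. Reformulation

Let $\xi$ have law $P$ and support $\Xi$. The following assumptions are in force throughout.

- The set $X\subset\mathbb R^n$ is nonempty and compact.
- The functions $f(x,\cdot)$, $G(x,\cdot)$ and $Y$ are integrable.
- Each $G(\cdot,\xi)$ is concave on $\mathbb R^n$. On every bounded set, $f(\cdot,\xi)$ and $G(\cdot,\xi)$ are Lipschitz with an integrable modulus.
- The compact set $T\subset\mathbb R$ is the support of $P_0$.

The last assumption means that nonempty relatively open subsets of $T$ have positive measure. In [8], $P_0$ is the law of $Y(\xi)$ and the index set is $Y(\Xi)$, assumed compact. This set is the support of $P_0$ when $Y$ is continuous. In general it contains the support, and the next proposition shows that replacing it by the support leaves $\theta$ unchanged. The argument condenses that of [8, Proposition 1], which extends [4].

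**Proposition 1.** *If $S$ is the support of the law of $Y(\xi)$, then $\sup_{t\in\mathbb R}h(x,t)=\sup_{t\in S}h(x,t)$.*

**Proof.** The function $h(x,\cdot)$ is continuous and bounded in absolute value by $\mathbb E|G(x,\xi)-Y(\xi)|$. On each component interval of $\mathbb R\setminus S$ it is convex, because $\mathbb E[(t-Y(\xi))_+]$ is affine there. A bounded convex function on a closed segment or half-line attains its maximum at an endpoint, and these endpoints lie in $S$. $\square$

For a probability measure $Q$ on $T$ and a continuous function $g$ on $T$, put

$$
R_{\gamma,Q}(g):=\frac1\gamma\log\int_T e^{\gamma g}\,dQ .
$$

This functional is convex by Hölder's inequality. It is also monotone, vanishes at $0$ and commutes with adding constants. Hence

$$
R_{\gamma,Q}(g)\le\max_T g,\qquad |R_{\gamma,Q}(g)-R_{\gamma,Q}(\tilde g)|\le\max_T|g-\tilde g|. \tag{3}
$$

The functions $h(\cdot,t)$ are convex and have a common Lipschitz modulus on each bounded set. Therefore $\theta$ and all the functions $e_\gamma(x)=R_{\gamma,P_0}(h(x,\cdot))$ are convex, share that modulus, and satisfy

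$$
e_\gamma\le\theta. \tag{4}
$$

We set $e_\infty:=\theta$, so that (1) is the case $\gamma=\infty$ of (2).

## 3. Stability analysis

### 3.1. Optimal value and optimal solutions

The following lemma is the only place in this section where the growth of $\gamma$ is used directly.

**Lemma 3.1.** *Let $\gamma_k\to\infty$ and $x^k\to x^*$. If $e_{\gamma_k}(x^k)\le a$ for all $k$, then $\theta(x^*)\le a$.*

**Proof.** By hypothesis,

$$
\int_T e^{\gamma_k(h(x^k,t)-a)}P_0(dt)\le1 .
$$

On the relatively open set $\{t\in T:h(x^*,t)>a\}$ the integrand tends to infinity. By Fatou's lemma this set has measure zero, so it is empty. $\square$

The next theorem corresponds to [8, Lemma 3.1 and Theorem 3.2], and is not needed for the main theorem. For $\gamma\in(0,\infty]$, let $\mathcal F(\gamma)$, $X(\gamma)$ and $v(\gamma)$ be the feasible set, solution set and optimal value of (2). Put $\Delta_\gamma:=\max_X(\theta-e_\gamma)$.

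**Theorem 3.2.**

*(i) As $\gamma\to\infty$, $\Delta_\gamma\to0$. If (1) is feasible, then also $v(\gamma)\to v(\infty)$ and $\limsup X(\gamma)\subseteq X(\infty)$.*

*(ii) Suppose that $X$ is convex and $\theta(\bar x)\le-\delta<0$ for some $\bar x\in X$. Let $\tau=\max_{x\in X}\|x-\bar x\|/\delta$, and let $L$ be a Lipschitz modulus of $F$ on $X$. Then*

$$
\mathbb H(\mathcal F(\gamma),\mathcal F(\infty))\le\tau\Delta_\gamma,\qquad 0\le v(\infty)-v(\gamma)\le L\tau\Delta_\gamma .
$$

**Proof.** Part (i). If $\Delta_\gamma\not\to0$, compactness of $X$ and continuity of $\theta$ give $\epsilon>0$, $\gamma_k\to\infty$ and $x^k\to x^*$ with $e_{\gamma_k}(x^k)\le\theta(x^*)-\epsilon$. This contradicts Lemma 3.1.

By (4), $\mathcal F(\infty)\subseteq\mathcal F(\gamma)$ and $v(\gamma)\le v(\infty)$. Suppose that $\gamma_k\to\infty$ and $X(\gamma_k)\ni x^k\to x^*$. Then $x^*$ is feasible for (1) by Lemma 3.1, and

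$$
v(\infty)\le F(x^*)=\lim_k v(\gamma_k)\le v(\infty).
$$

Since $X$ is compact, both assertions follow.

Part (ii). We use the convex combination argument of Robinson [9]. If $x\in\mathcal F(\gamma)$, then $\theta(x)\le\Delta_\gamma$. With $\lambda=\Delta_\gamma/(\Delta_\gamma+\delta)$, the point $z=(1-\lambda)x+\lambda\bar x\in X$ satisfies $\theta(z)\le0$ and $\|z-x\|\le\tau\Delta_\gamma$. This proves the first bound, and choosing $x\in X(\gamma)$ proves the second. $\square$

### 3.2. Stationary points

As in [8], a pair $(x,\rho)\in X\times[0,\infty)$ is a *KKT pair* for a constraint $c\le0$ if

$$
0\in\partial F(x)+\rho\,\partial c(x)+\mathcal N_X(x),\qquad c(x)\le0,\qquad \rho\,c(x)=0. \tag{5}
$$

Here $c=\theta$ for (1) and $c=e_\gamma$ for (2). The subgradient and complementarity conditions can be merged into one inequality.

**Proposition 2.** *Let $c:\mathbb R^n\to\mathbb R$ be convex, $c(x)\le0$ and $\rho\ge0$. Then $w\in\rho\,\partial c(x)$ and $\rho\,c(x)=0$ hold together if and only if*

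$$
w^T(y-x)\le\rho\,c(y)\qquad\forall y\in\mathbb R^n. \tag{6}
$$

**Proof.** Taking $y=x$ in (6) forces $\rho\,c(x)=0$. When $\rho\,c(x)=0$, (6) is the definition of $w\in\partial(\rho c)(x)$. Finally, $\partial(\rho c)(x)=\rho\,\partial c(x)$, both sides being $\{0\}$ if $\rho=0$. $\square$

We can now prove the main theorem.

**Theorem 3.3.** *Let $\gamma_k\to\infty$, and let $(x^k,\rho^k)$ be a KKT pair of (2) with $\gamma=\gamma_k$. Let $(x^*,\rho^*)$ be an accumulation point of these pairs, and suppose that $\mathcal N_X$ is outer semicontinuous at $x^*$, as it is when $X$ is convex. Then $(x^*,\rho^*)$ is a KKT pair of (1).*

**Proof.** Pass to a subsequence converging to $(x^*,\rho^*)$. Lemma 3.1 with $a=0$ gives $\theta(x^*)\le0$.

Choose $u^k\in\partial F(x^k)$ and $w^k\in\rho^k\partial e_{\gamma_k}(x^k)$ with $-u^k-w^k\in\mathcal N_X(x^k)$. By Proposition 2 and (4),

$$
(w^k)^T(y-x^k)\le\rho^k e_{\gamma_k}(y)\le\rho^k\theta(y)\qquad\forall y\in\mathbb R^n. \tag{7}
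$$

The functions $F$ and $e_{\gamma_k}$ have a common Lipschitz modulus near $x^*$, so along a further subsequence $(u^k,w^k)\to(u,w)$. By outer semicontinuity, $u\in\partial F(x^*)$ and $-u-w\in\mathcal N_X(x^*)$.

In the limit, (7) becomes $w^T(y-x^*)\le\rho^*\theta(y)$ for all $y$. By Proposition 2, $w\in\rho^*\partial\theta(x^*)$ and $\rho^*\theta(x^*)=0$. $\square$

For an arbitrary compact $X$, the same proof gives (5) with $\limsup_{x\to x^*}\mathcal N_X(x)$ in place of $\mathcal N_X(x^*)$.

Although it is no longer needed, the consistency result [8, Proposition 2] also follows, with no condition on the maximizers of $h(x^*,\cdot)$.

**Corollary 1.** *If $\gamma_k\to\infty$ and $X\ni x^k\to x^*$, then $\mathbb D(\partial e_{\gamma_k}(x^k),\partial\theta(x^*))\to0$.*

**Proof.** Every sequence $w^k\in\partial e_{\gamma_k}(x^k)$ is bounded and satisfies

$$
\theta(y)\ge e_{\gamma_k}(y)\ge\theta(x^k)-\Delta_{\gamma_k}+(w^k)^T(y-x^k)\qquad\forall y\in\mathbb R^n.
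$$

Since $\Delta_{\gamma_k}\to0$, all its accumulation points lie in $\partial\theta(x^*)$. $\square$

## 4. Sample average approximation method

Let $(\xi^i,t^i)$, $i\ge1$, be independent and identically distributed pairs with marginal laws $P$ and $P_0$. The two components may be dependent, so the choice $t^i=Y(\xi^i)$ of [8] is included. Let $P_0^N$ be the empirical measure of $t^1,\dots,t^N$, and put $h^N(x,t)=\frac1N\sum_{i=1}^N H(x,t,\xi^i)$. For finite $\gamma$, the sampled problem is

$$
\min_{x\in X}\ f^N(x):=\frac1N\sum_{i=1}^Nf(x,\xi^i)\qquad\text{s.t.}\qquad e^N_\gamma(x):=R_{\gamma,P_0^N}(h^N(x,\cdot))\le0. \tag{8}
$$

Its constraint function is convex. Denote its solution set and optimal value by $X^N(\gamma)$ and $v^N(\gamma)$, and define

$$
D(x):=\{u:\ u^Td\le\mathbb E[f^\circ(x,\xi;d)]\ \ \forall d\},
$$

where $f^\circ$ is taken with respect to $x$.

Part (ii) of the next proposition is a known law of large numbers for subdifferentials; see Shapiro and Xu [12] and the discussion in [13]. We include a proof to keep the paper self-contained.

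**Proposition 3.** *With probability one, all the functions $f^N$ and $e_\gamma^N$ have a common Lipschitz modulus on each bounded set, and the following hold for all sequences $N_k\to\infty$, $x^k\to x$ in $\mathbb R^n$, and $(0,\infty)\ni\gamma_k\to\gamma\in(0,\infty]$.*

*(i) $f^{N_k}(x^k)\to F(x)$ and $e^{N_k}_{\gamma_k}(x^k)\to e_\gamma(x)$.*

*(ii) If $\partial f^{N_k}(x^k)\ni u^k\to u$, then $u\in D(x)$. If moreover $f(\cdot,\xi)$ is regular at $x$ for almost every $\xi$, then $u\in\partial F(x)$.*

**Proof.** Part (i). Apply the strong law of large numbers to the following countable families:

- $f$ and $H$ at rational arguments $x$ and $t$;
- the Lipschitz moduli of $f$ and $G$ on balls of integer radius about the origin;
- a countable dense set of continuous functions on $T$.

The function $H$ is $1$-Lipschitz in $t$. Hence, almost surely, $f^N$ and $h^N$ are equi-Lipschitz on bounded sets and converge uniformly there to $F$ and $h$, and $P_0^N\to P_0$ weakly. By (3), the common Lipschitz modulus passes to $e_\gamma^N$, and it remains to prove that

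$$
R_{\gamma_k,P_0^{N_k}}(g)\to e_\gamma(x),\qquad\text{where } g=h(x,\cdot).
$$

If $\gamma<\infty$, this follows from weak convergence, because $e^{\gamma_kg}\to e^{\gamma g}$ uniformly on $T$. If $\gamma=\infty$, fix $\epsilon>0$ and let $U=\{t\in T:g(t)>\theta(x)-\epsilon\}$. Then $\liminf_k P_0^{N_k}(U)\ge P_0(U)>0$, and

$$
\theta(x)-\epsilon+\frac1{\gamma_k}\log P_0^{N_k}(U)\le R_{\gamma_k,P_0^{N_k}}(g)\le\theta(x).
$$

Let $k\to\infty$ and then $\epsilon\downarrow0$.

Part (ii). For a rational vector $d$ and an open ball $B$ with rational center and radius, put

$$
q_{B,d}(\xi)=\sup\Big\{\frac{f(y+sd,\xi)-f(y,\xi)}{s}:\ s>0,\ y\in B,\ y+sd\in B\Big\}.
$$

This function is measurable, since rational $y$ and $s$ suffice, and it is integrable by the Lipschitz assumption. Almost surely the strong law holds for all these countably many functions.

If $x\in B$, then for large $k$,

$$
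(u^k)^Td\le (f^{N_k})^\circ(x^k;d)\le\frac1{N_k}\sum_{i=1}^{N_k}q_{B,d}(\xi^i).
$$

Thus $u^Td\le\mathbb E[q_{B,d}(\xi)]$. Shrinking $B$ to $x$ and using dominated convergence gives $u^Td\le\mathbb E[f^\circ(x,\xi;d)]$. Both sides are continuous in $d$, so $u\in D(x)$.

In the regular case, dominated convergence gives $\mathbb E[f^\circ(x,\xi;d)]=F'(x;d)\le F^\circ(x;d)$, so $u\in\partial F(x)$. $\square$

Each of the next two theorems covers both a fixed parameter $\gamma$ and the joint limit $N,\gamma\to\infty$, with no relation between the two rates.

**Theorem 4.1.** *Let $X$ be convex, let $\gamma\in(0,\infty]$, and suppose that $e_\gamma(\bar x)<0$ for some $\bar x\in X$. With probability one, whenever $N_k\to\infty$ and $\gamma_k\to\gamma$,*

$$
v^{N_k}(\gamma_k)\to v(\gamma),\qquad \limsup_k X^{N_k}(\gamma_k)\subseteq X(\gamma).
$$

**Proof.** Work on the event of Proposition 3. Take $y\in X(\gamma)$ and $\lambda\in(0,1]$. The point $y_\lambda=(1-\lambda)y+\lambda\bar x$ satisfies $e_\gamma(y_\lambda)<0$, so it is feasible for (8) when $k$ is large. Hence $\limsup_k v^{N_k}(\gamma_k)\le F(y_\lambda)$, and letting $\lambda\downarrow0$ gives $\limsup_k v^{N_k}(\gamma_k)\le v(\gamma)$.

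Conversely, suppose that $X^{N_k}(\gamma_k)\ni x^k\to x$ along a subsequence. Then $e_\gamma(x)\le0$, and along this subsequence $v^{N_k}(\gamma_k)\to F(x)\ge v(\gamma)$. Compactness of $X$ now gives both assertions. $\square$

By (4), the Slater condition $\theta(\bar x)<0$ of [8, Theorem 4.1] implies $e_\gamma(\bar x)<0$ for every $\gamma$. However, that condition cannot hold when $P_0$ is the law of $Y(\xi)$. Indeed, at $t_0=\min T$ we then have $h(x,t_0)=\mathbb E[(t_0-G(x,\xi))_+]\ge0$.

Thus Theorem 3.2(ii) and the case $\gamma=\infty$ of Theorem 4.1 are informative only for other choices of $P_0$, such as a measure on a truncated index set. For finite $\gamma$ there is no such obstruction: $e_\gamma(\bar x)<0$ whenever $\bar x$ is feasible for (1) and $h(\bar x,t)<0$ for some $t\in T$.

The result for stationary points needs no Slater condition. KKT pairs of (8) are defined by (5), with $f^N$ and $e^N_\gamma$ in place of $F$ and $c$.

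**Theorem 4.2.** *With probability one, the following holds whenever $N_k\to\infty$ and $\gamma_k\to\gamma\in(0,\infty]$. Let $(x^*,\rho^*)$ be an accumulation point of KKT pairs $(x^k,\rho^k)$ of the corresponding problems (8), and suppose that $\mathcal N_X$ is outer semicontinuous at $x^*$. Then $(x^*,\rho^*)$ satisfies (5) with $c=e_\gamma$ and with $D(x^*)$ in place of $\partial F(x^*)$. If $f(\cdot,\xi)$ is regular at $x^*$ for almost every $\xi$, it satisfies (5) itself.*

**Proof.** Work on the event of Proposition 3, and write $c_k=e^{N_k}_{\gamma_k}$. Choose $u^k\in\partial f^{N_k}(x^k)$ and $w^k\in\rho^k\partial c_k(x^k)$ with $-u^k-w^k\in\mathcal N_X(x^k)$. The common Lipschitz modulus lets us pass to a subsequence along which $(x^k,\rho^k,u^k,w^k)\to(x^*,\rho^*,u,w)$.

Then $-u-w\in\mathcal N_X(x^*)$. Proposition 3(ii) places $u$ in $D(x^*)$, and in $\partial F(x^*)$ in the regular case. By Proposition 3(i), the inequalities $c_k(x^k)\le0$ and $(w^k)^T(y-x^k)\le\rho^kc_k(y)$ become, in the limit,

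$$
e_\gamma(x^*)\le0,\qquad w^T(y-x^*)\le\rho^*e_\gamma(y)\quad\forall y\in\mathbb R^n.
$$

Proposition 2 completes the proof. $\square$

Regularity is not assumed in [8, Theorem 4.2], whose proof takes the inclusion $\limsup_N\partial f^N(x^N)\subseteq\partial F(x^*)$ as given. Our proof yields (5) whenever that inclusion holds. For general Lipschitz integrands, both the inclusion and the conclusion can fail, as Example 2 shows.

## 5. Examples

In both examples $G\equiv1$, $Y\equiv0$ and $T=\{0\}$. Hence $\theta$, $e_\gamma$ and $e_\gamma^N$ vanish identically, and there is exactly one active index.

**Example 1.** *Outer semicontinuity of $\mathcal N_X$ cannot be omitted from Theorem 3.3.* That Clarke's normal cone may lack this property goes back to Rockafellar [11].

Let $p:[-1,1]\to\mathbb R$ be the piecewise linear interpolant of $s^2$ at the nodes $0$ and $\pm1/j$, $j\ge1$. Let $X$ be its graph, and let $f(x,\xi)=x_1$.

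At a corner $x^k=(1/k,1/k^2)$, $k\ge2$, a Clarke tangent vector must be parallel to both adjacent segments, as one sees by approaching the corner along each of them. Their slopes differ, so $\mathcal N_X(x^k)=\mathbb R^2$. Thus $(x^k,0)$ is a KKT pair of (2) for every $\gamma$.

The slopes of $p$ tend to zero at the origin, so $(\pm1,0)$ are Clarke tangent vectors there. Hence $-\nabla F=(-1,0)\notin\mathcal N_X(0)$. The pairs $(x^k,0)$ therefore converge to a pair that is not a KKT pair of (1).

**Example 2.** *Regularity cannot be omitted from the last assertion of Theorem 4.2.* Tian and Royset [13, Corollary 3] established this failure of consistency for Carathéodory integrands; see also [14]. We record an instance that is Lipschitz jointly in $(x,\xi)$, as [8] requires. It uses the classical integral of the indicator of a fat Cantor set; for background on pathological Lipschitz functions, see [5].

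Let $U\subset\mathbb R$ be open, dense and $1$-periodic, with $U\cap[0,1]$ of measure $m<1$. Take $X=[-1,1]$, let $\xi$ be uniform on $[0,1]$, and put

$$
g(s)=\int_0^s\mathbf 1_{\mathbb R\setminus U}(r)\,dr,\qquad f(x,\xi)=g(x+\xi).
$$

For every sample, $f^N$ is locally constant on the dense open set $\bigcap_{i\le N}(U-\xi^i)$. Since $\partial f^N$ has closed graph, $0\in\partial f^N(0)$. So $(0,0)$ is a KKT pair of every problem (8).

On the other hand, $F'(x)=g(x+1)-g(x)=1-m>0$. Hence $(0,0)$ is not a KKT pair of (2).

## References

[1] J. H. Alcantara and A. Takeda, Theoretical smoothing frameworks for nonsmooth simple bilevel problems, arXiv:2401.17852.

[2] J. V. Burke and T. Hoheisel, Epi-convergent smoothing with applications to convex composite functions, *SIAM Journal on Optimization*, 23 (2013), 1457–1479.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

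[4] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization*, 14 (2003), 548–566.

[5] P. Fusek, D. Klatte and B. Kummer, Examples and counterexamples in Lipschitz analysis, *Control and Cybernetics*, 31 (2002), no. 3.

[6] T. Le, Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization, arXiv:2506.04948.

[7] G. H. Lin, M. Xu and J. J. Ye, On solving simple bilevel programs with a nonconvex lower level program, *Mathematical Programming*, 144 (2014), 277–305.

[8] Y. Liu, H. Sun and H. Xu, An approximation scheme for stochastic programs with second order dominance constraints, *Numerical Algebra, Control and Optimization*, 6 (2016), 473–490.

[9] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control*, 13 (1975), 271–273.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

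[11] R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, *Nonlinear Analysis*, 3 (1979), 145–154.

[12] A. Shapiro and H. Xu, Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, *Journal of Mathematical Analysis and Applications*, 325 (2007), 1390–1399.

[13] L. Tian and J. O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568.

[14] L. Tian and J. O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411.
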